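# Fixed-time stabilization of integrator chains with a gain that depends only on the position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a chain of $n\ge2$ integrators, with a matched perturbation bounded by $\delta$, can be stabilized in fixed time under the constraint $|u|\le w(|x_1|)+\delta$. The whole state is measured, but the available amplitude depends on the position alone. The gain $w$ is continuous, nondecreasing and positive away from zero. We prove that a static feedback exists if and only if $J_n=\int_0^\infty (r^{n-1}w(r))^{-1/n}dr$ is finite, and we construct a relay that settles within $10^4n^4J_n$. The optimal worst-case open-loop time of the unperturbed chain lies between $J_n/e$ and $(1+2^{1/n})J_n$. For $n=2$ we determine the smallest worst-case settling time among static feedbacks in the sense of Filippov, and a relay that attains it. In particular, the classical second-order fixed-time controller does not need its reaching term.

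## 1. Introduction

A control task with a deadline calls for a bound on the settling time that holds for all initial states. The basic model with this property is

$$\dot x=-w(|x|)\operatorname{sign}x,\qquad w(r)=(\alpha r^p+\beta r^q)^k, \tag{1}$$

with positive parameters and $kp<1<kq$ [2]. Using Haimo's integral criterion [3], Aldana-López et al. [1] expressed the least upper bound of its settling time, $\gamma=\int_0^\infty dr/w(r)$, in Gamma functions.

They applied this to retune Polyakov's controller [2] for the double integrator. That controller is a relay whose gain has three terms. A reaching term grows with the sliding variable, a term in the position cancels a cross term, and a constant dominates the perturbation. The settling time is estimated by adding a reaching time to a sliding time.

What happens if the reaching term is removed? The amplitude then stays the same however large the velocity is, so one might expect fixed-time stability to be lost. We ask the question in every order: *for which $w$ can a chain of integrators be stabilized in fixed time with the amplitude $w(|x_1|)+\delta$ of the first-order controller, and how fast?*

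The answer is governed by

$$J_n=\int_0^\infty\theta(r)\,\frac{dr}{r},\qquad \theta(r)=\Big(\frac r{w(r)}\Big)^{1/n}. \tag{2}$$

For $w$ continuous, nondecreasing and positive on $(0,\infty)$, we prove the following.

1. The optimal worst-case open-loop time lies between $J_n/e$ and $(1+2^{1/n})J_n$. For the gain (1) with $kq$ sufficiently close to $1$, it equals the blow-up time of a scalar equation (Theorem 1).
2. If $J_n<\infty$, an explicit static relay stabilizes the perturbed chain within $10^4n^4J_n$ (Theorem 2). Thus $J_n<\infty$ is necessary and sufficient.
3. For $n=2$, a relay switched by the energy is optimal among all static feedbacks in the sense of Filippov. We give the least upper bound of its settling time exactly (Theorem 3).

Static fixed-time controllers of arbitrary order are known [2, 4, 5, 6]. In those that we know of, the amplitude also grows with the derivatives of $x_1$. Ding and Zhou [7] obtain exact settling times in order two, using controller states and a timed switch. The closest converse result is that of Abdel Aal et al. [8]. Under a speed constraint $\|\dot x\|\le\omega(\|x\|)$, they find the optimal uniform time $\int_0^\infty dr/\omega(r)$. It is attained by a radial vector field which, as they point out, need not be realizable on an integrator chain. Here the plant is fixed and the constraint is on its input.

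The integrand of (2) is classical for the equation $y^{(n)}=w(y)$. Its integrability at infinity is the Kiguradze–Kvinikadze blow-up condition [9], whose necessity was shown by Kon'kov [10]. Its integrability at zero occurs in the theory of solutions that vanish in finite time [11]. Our necessity proof is a quantitative form of these ideas. The main new point is sufficiency: every state must be brought to rest, although the control may lose all authority whenever $x_1$ crosses zero.

Section 2 states the problem. Section 3 treats open-loop times and Section 4 treats feedback. Two auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries and definitions

For $n\ge2$ and $\delta\ge0$, consider

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u+\Delta(t),\qquad|\Delta(t)|\le\delta. \tag{3}$$

Throughout, $w:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and positive on $(0,\infty)$.

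**Definition 1.** An *admissible feedback* is an upper semicontinuous map $U$ whose values are nonempty compact intervals
$$U(x)\subset[-w(|x_1|)-\delta,\;w(|x_1|)+\delta].$$
Closed-loop solutions are the solutions of (3) with $\dot x_n\in U(x)+[-\delta,\delta]$.

This covers continuous feedbacks and Filippov regularizations of measurable ones. In a feedback, $\operatorname{sign}0=[-1,1]$. Solutions exist in both time directions and can be continued while they stay bounded [15].

**Definition 2.** Let $T(U)\in[0,\infty]$ be the infimum of those $T$ for which every noncontinuable solution starting at time $0$ is defined on $[0,\infty)$ and vanishes on $[T,\infty)$. The origin is *fixed-time stable* if it is Lyapunov stable and $T(U)<\infty$. Following [1], $T_c$ is a *predefined time* if $T(U)\le T_c$, and the *strong predefined time* if $T(U)=T_c$.

**Definition 3.** Let $T_{\rm fb}$ be the infimum of $T(U)$ over the admissible feedbacks that make the origin Lyapunov stable. Call a trajectory of the chain *feasible* if $|x_1^{(n)}|\le w(|x_1|)$ almost everywhere. Let $T_{\rm ol}$ be the supremum, over initial states, of the infimal time in which a feasible trajectory reaches the origin.

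**Remark 1.** Apply the dead zone $u\mapsto\max(|u|-\delta,0)\operatorname{sign}u$ to the values of an admissible $U$. The resulting map $\tilde U$ is upper semicontinuous and interval-valued. It lies in both $U+[-\delta,\delta]$ and $[-w,w]$. The solutions of $\dot x_n\in\tilde U(x)$ are therefore feasible closed-loop solutions, and $T_{\rm ol}\le T(U)$.

**Remark 2.** For the gain (1), put $m_p=\frac{1-kp}{q-p}$ and $m_q=\frac{kq-1}{q-p}$. The substitution $t=(\beta/\alpha)r^{q-p}$ turns (2) into a Beta integral:

$$J_n=\frac{\Gamma(m_p/n)\,\Gamma(m_q/n)}{\alpha^{k/n}\,\Gamma(k/n)\,(q-p)}\Big(\frac\alpha\beta\Big)^{m_p/n}. \tag{4}$$

For $n=1$ this is the constant $\gamma$ of [1].

## 3. On the shortest settling time allowed by the gain

### 3.1. An extremal solution

Write $\mathcal If(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}f(s)\,ds$ and $c_n=(n!)^{1/n}/n>1/e$. The next lemma combines the standard construction of a maximal solution [16] with bounds on its lifetime.

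**Lemma 1.** *There are $B_n\in(0,\infty]$ and a nonnegative solution $\phi$ of $\phi=\mathcal Iw(\phi)$ on $[0,B_n)$ with the following properties.*

*(i) Every continuous $f\ge0$ with $f\le\mathcal Iw(f)$ satisfies $f\le\phi$ on their common domain.*

*(ii) If $B_n<\infty$, then $\phi(t)\to\infty$ as $t\to B_n$.*

*(iii) $c_n\theta(\phi)\dot\phi\le\phi$ wherever $\phi>0$, and $c_nJ_n\le B_n\le J_n$.*

*Proof.* For $\varepsilon>0$, let $\phi_\varepsilon$ be a noncontinuable solution of $y^{(n)}=w(|y|)+\varepsilon$ with zero initial data, defined on $[0,B^\varepsilon)$. It increases to infinity. Its derivatives up to order $n$ are nondecreasing, and positive for $t>0$.

Suppose $0\le f\le\mathcal I(w(f)+\varepsilon')$ with $0\le\varepsilon'<\varepsilon$. Then $f<\phi_\varepsilon$ for small $t>0$, and monotonicity of $w$ excludes a first contact. Hence, as $\varepsilon\downarrow0$, the times $B^\varepsilon$ increase to some $B_n$ and the functions $\phi_\varepsilon$ decrease to some $\phi$. By dominated convergence $\phi=\mathcal Iw(\phi)$, and the derivatives converge too. The same comparison gives (i).

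If $B_n<\infty$ and $\phi$ were bounded, its first $n-1$ derivatives would be bounded. For any $t_0<B_n$ and small $\varepsilon$, the solution $\phi_\varepsilon$ would then survive beyond $t_0$ for a time independent of $t_0$. This contradicts $B^\varepsilon\le B_n$ and proves (ii).

It suffices to prove (iii) for $y=\phi_\varepsilon$, with $w+\varepsilon$ in place of $w$, and then pass to the limit by monotone convergence. For $a>0$,

$$a\dot y(t)-(n-1)y(t)=\int_0^t(a-s)\frac{s^{n-2}}{(n-2)!}\,y^{(n)}(t-s)\,ds\le\frac{a^n}{n!}\,y^{(n)}(t).$$

The choice $a=(n!)^{1/n}\theta(y)$ makes the right side equal to $y$. Thus $c_n\theta(y)\dot y\le y$, and integration gives $c_nJ_n\le B^\varepsilon$.

For the other bound, put $\rho_i=y^{(i-1)}/y^{(i)}$ for $1\le i\le n$. Then $0<\rho_i\le t$, and $\dot\rho_i=1-\rho_i/\rho_{i+1}$ for $i<n$. Since $\theta(y)^n=\rho_1\cdots\rho_n$,

$$\theta(y)\frac{\dot y}{y}=\prod_{i<n}(1-\dot\rho_i)^{-(n-i)/n}\ge\exp\Big(\sum_{i<n}\tfrac{n-i}{n}\dot\rho_i\Big)\ge1+\sum_{i<n}\tfrac{n-i}{n}\dot\rho_i.$$

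Integration from $0$ gives $J_n\ge t$ for every $t<B^\varepsilon$. ∎

### 3.2. The optimal open-loop time

**Theorem 1.** *With infinite values allowed,*

$$J_n/e\le B_n\le T_{\rm ol}\le(1+2^{1/n})B_n\le(1+2^{1/n})J_n.$$

*There is $\varepsilon_n>0$, depending only on $n$, such that $T_{\rm ol}=B_n$ for every gain (1) with $kp<1<kq\le1+\varepsilon_n$.*

*Proof.* The outer inequalities come from Lemma 1.

*Lower bound.* Suppose a feasible trajectory reaches the origin at time $T<B_n$. Then $f(t)=|x_1(T-t)|$ satisfies $f\le\mathcal Iw(f)$, so $|x_1(0)|\le\phi(T)$. Since $\phi$ is nondecreasing and $x_1(0)$ is arbitrary, $T_{\rm ol}\ge B_n$.

From now on let $B_n<\infty$. We drive the state far from the origin, where transfers are fast, and return along $\phi$.

*Escape.* Let $f_\pm$ be noncontinuable solutions of $f^{(n)}=\pm w(|f|)$ with the same initial state $x_0\neq0$. While both exist, $d=(f_+-f_-)/2$ satisfies

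$$d^{(n)}=\tfrac12\big(w(|f_+|)+w(|f_-|)\big)\ge\tfrac12w(|d|).$$

Because $x_0\ne0$, the functions $d,\dots,d^{(n-1)}$ are positive for $t>0$. For $t_0>0$, the shift $\tilde d=d(t_0+\cdot)$ thus satisfies $\tilde d\ge d(t_0)+\frac12\mathcal Iw(\tilde d)$. The function $\phi(2^{-1/n}t)$ solves $y=\frac12\mathcal Iw(y)$, and a first contact with $\tilde d$ is impossible. So $\tilde d(t)>\phi(2^{-1/n}t)$. Letting $t_0\downarrow0$ shows that one of $f_\pm$ blows up by time $2^{1/n}B_n$.

*Transfer.* Take $c,M$ from Lemma A.1. For $R>0$, set

$$t_R=\Big(\frac{MR}{w(cR)}\Big)^{1/n}=(M/c)^{1/n}\theta(cR),\qquad \mathcal C_R=\{x:|x_i|\le Rt_R^{1-i}\ \text{for all } i\}.$$

The sides of this box increase continuously from $0$ to $\infty$ with $R$. For $f$ as in Lemma A.1, the trajectory $x_1(t)=Rf(t/t_R)$ is feasible: $|x_1^{(n)}|$ is at most $w(cR)$, and it vanishes where $|x_1|<cR$. Hence any two points of $\partial\mathcal C_R$ can be joined in time $t_R$.

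*Return.* The point $\kappa(t)=(\phi,-\dot\phi,\dots,(-1)^{n-1}\phi^{(n-1)})(t)$ is steered to the origin in time $t<B_n$ by running $\phi$ backward. The curve $\kappa$ starts at the origin and is unbounded, so it meets every $\partial\mathcal C_R$. The escaping trajectory also meets $\partial\mathcal C_R$ when $R$ is large. The total time is at most $2^{1/n}B_n+t_R+B_n$. Since $J_n<\infty$, we have $\liminf_{R\to\infty}t_R=0$, and the upper bound follows.

*Equality.* Given $x_0\ne0$, choose $R$ with $x_0\in\partial\mathcal C_R$, and transfer $x_0$ directly to a point $\kappa(t)\in\partial\mathcal C_R$. For the gain (1), $w(r)/r^{kq}$ is nonincreasing. Since $\phi(t)\le R$, Lemma 1 gives

$$B_n-t\ge c_n\int_R^\infty\theta(r)\frac{dr}r\ge\frac{c^{(kq-1)/n}}{kq-1}\,\theta(cR).$$

This is at least $t_R$ if $kq-1\le\varepsilon_n:=(c^2/M)^{1/n}$. The total time $t_R+t$ is then at most $B_n$. ∎

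## 4. Robust predefined-time stabilization by static feedback

### 4.1. Controllers of arbitrary order

We use an implicitly defined size of the state, as in [12, 5]. The quadratic form is the solution of the parametric Lyapunov equation of [13]. In our setting the size may increase while $x_1$ is small, and the main task is to show that this happens rarely.

Let $N$ be the shift matrix of the chain, $D=\operatorname{diag}(0,1,\dots,n-1)$, and $e_n$ the last basis vector. For $0\le j<n$, put

$$y_j(z)=\sum_{m=0}^j\binom jm z_{n-m},\qquad\langle z,\tilde z\rangle=\sum_jy_j(z)y_j(\tilde z),\qquad\sigma(z)=\sum_jy_j(z).$$

Binomial identities give

$$y_j(e_n)=1,\qquad y_j(Nz)=\sum_{l<j}y_l(z),\qquad y_j(Dz)=(n-1-j)y_j(z)+jy_{j-1}(z).$$

In particular, $\langle z,e_n\rangle=\sigma(z)$, $\sigma(e_n)=n$ and $\sigma(Dz)=n\sum_{j\le n-2}y_j(z)$. If $\langle z,z\rangle=1$, then

$$2\langle z,Nz\rangle=\sigma(z)^2-1,\qquad|\langle z,Dz\rangle|\le n-\tfrac12, \tag{5}$$

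$$|\sigma(z)|\le\sqrt n,\qquad|\sigma(Nz)|\le n^{3/2},\qquad|\sigma(Dz)|\le n^{3/2}. \tag{6}$$

The inequality in (5) uses $2|y_jy_{j-1}|\le y_j^2+y_{j-1}^2$, and (6) follows from Cauchy–Schwarz.

Assume $J_n<\infty$. Set $\eta=(270n^4)^{-n}$ and

$$\tau(r)=600n^3\int_0^\infty\min\Big\{\frac{\xi}{\eta r},\frac{\eta r}{\xi}\Big\}^{1/n}\theta(\xi)\,\frac{d\xi}\xi. \tag{7}$$

Splitting the integral at $\eta r$ shows that $\tau$ is $C^1$ and that $\mu=-d\log\tau/d\log r$ satisfies $|\mu|\le1/n$. By monotonicity of $w$, the part $\xi\le\eta r$ alone gives $\tau(r)\ge300n^4\theta(\eta r)$. Therefore

$$\frac{\tau(r)^nw(\eta r)}r\ge(10/9)^n\ge1+\frac n9\ge\frac{\sqrt n}2. \tag{8}$$

For $x\ne0$ and $r>0$, put $z_i=x_i\tau(r)^{i-1}/r$ and $G=I+\mu D$. Then $\partial z/\partial\log r=-Gz$, and (5) gives

$$\tfrac1{2n}\langle z,z\rangle\le\langle z,Gz\rangle\le2\langle z,z\rangle. \tag{9}$$

So exactly one $r=r(x)$ satisfies $\langle z,z\rangle=1$, and it is $C^1$ away from the origin. Let $z(x)$ be the corresponding vector, with $z(0)=0$. Each function $r/\tau(r)^{i-1}$ increases from $0$ to $\infty$, because $G_{ii}\ge1/n$. Hence $r(x)\to0$ exactly when $x\to0$, and $r(x)\to\infty$ exactly when $|x|\to\infty$.

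**Theorem 2.** *Let $J_n<\infty$. The admissible feedback*

$$u=-\big[w(|x_1|)+\delta\big]\operatorname{sign}\sigma(z(x)) \tag{10}$$

*makes the origin of (3) fixed-time stable, with $T(U)\le10^4n^4J_n$. If $\delta=w(0)=0$, the same holds for the continuous feedback $u=-w(|x_1|)\,\sigma(z(x))/\sqrt n$.*

*Proof.* Consider a solution on a compact time interval on which $x\ne0$. Introduce the time $s$ by $ds=dt/\tau(r)$, and denote $d/ds$ by a prime. With $\ell=\log r$ and $v=\tau^n\dot x_n/r$,

$$z'=Nz+ve_n-\ell'Gz,\qquad2\langle z,Gz\rangle\,\ell'=\sigma^2-1+2\sigma v. \tag{11}$$

The second identity follows from $\langle z,z'\rangle=0$ and (5).

Let $S$ be the length of the $s$-interval, $\Lambda$ the initial value of $\ell$ minus its final value, and $V=\int|\ell'|\,ds$. Put $\mathcal Z=\{s:|z_1|<\eta\}$ and $b=n^2\operatorname{meas}\mathcal Z$. We will prove that

$$S\le8\Lambda+1. \tag{12}$$

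*Step 1: decrease outside $\mathcal Z$.* By (6), both feedbacks give $\sigma\dot x_n\le-w(|x_1|)\sigma^2/\sqrt n$. Thus $\sigma v\le0$ always. Outside $\mathcal Z$, (8) gives $\sigma v\le-\sigma^2/2$. By (9) and (11), $\ell'\le-1/4$ outside $\mathcal Z$ and $\ell'\le n(n-1)$ on $\mathcal Z$. Hence

$$S\le4(\Lambda+b),\qquad V\le\Lambda+2b. \tag{13}$$

*Step 2: the total input.* By (6) and (11), $|\sigma'-nv|\le\sqrt n(n+2|\ell'|)$. Since $\sigma v\le0$, almost everywhere

$$n|v|\le-|\sigma|'+\sqrt n\,(n+2|\ell'|).$$

This includes the set $\{\sigma=0\}$, on which $\sigma'=|\sigma|'=0$ almost everywhere. Integration gives

$$\sqrt n\int|v|\,ds\le1+nS+2V. \tag{14}$$

*Step 3: the set $\mathcal Z$ is small.* Use the norm $\nu(z)=\max_in^{n-i}|z_i|$. Since $|y_j(z)|\le(1+1/n)^j\nu(z)\le3\nu(z)$, we have $\nu(z)\ge1/(3\sqrt n)$ along the solution. Then (11) gives

$$\nu(z')\le\psi\,\nu(z),\qquad\psi=n+2|\ell'|+3\sqrt n\,|v|.$$

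By (14), $\int\psi\,ds\le3+4nS+8V$. Cut the interval into at most $10+12nS+24V$ pieces, each with $\int\psi\,ds\le1/3$.

On a piece starting at $s_0$, Grönwall's inequality gives
$$\nu(z(s)-z(s_0))\le(e^{1/3}-1)\,\nu(z(s_0))\le0.4\,\nu(z(s_0)).$$
So there is one index $j\in\{0,\dots,n-1\}$ for which

$$|z_{j+1}|\ge m:=n^{j+1/2-n}/5\quad\text{throughout the piece.}$$

If $j=0$, the piece misses $\mathcal Z$, because $m>\eta$.

Suppose $j\ge1$. On the piece, $r_{\max}/r_{\min}\le e^{1/6}$ and $(\tau_{\max}/\tau_{\min})^j\le e^{1/6}$. Also $|x_1^{(j)}|\ge m\,r_{\min}/\tau_{\max}^j$ there, while $|x_1|\le\eta\,r_{\max}$ at its points in $\mathcal Z$. Apply Lemma A.2 in the time $t$ and divide by $\tau_{\min}$. Writing $\eta=(\varepsilon/n)^n$ with $\varepsilon=1/(270n^3)$, we find that the part of $\mathcal Z$ in the piece has measure at most

$$2j\Big(\frac{e^{1/3}\eta}m\Big)^{1/j}\le\frac{2j}n\,(7\varepsilon^n)^{1/j}\le2\varepsilon.$$

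Sum over the pieces, and use $n\ge2$ and (13):

$$135\,b\le5+12S+12V\le5+60\Lambda+72\,b.$$

Thus $60b\le63b\le5+60\Lambda$. By (13), $S\le8\Lambda+1/3$, which proves (12).

*Step 4: conclusion.* Inequality (12) holds on every subinterval, so $r(x(t_2))\le e^{1/8}r(x(t_1))$ for $t_1\le t_2$. Letting $t_1$ decrease to a time at which $x=0$ shows that no solution leaves the origin. Boundedness of solutions and Lyapunov stability follow as well.

By (12), the set of $s$ for which $\ell(s)$ lies in a given interval of length $2a$ has diameter at most $16a+1$. For every real $\ell_0$, therefore,

$$\int e^{-|\ell(s)-\ell_0|/n}\,ds\le\int_0^\infty(16a+1)\,e^{-a/n}\,\frac{da}n=16n+1.$$

By (7) and Tonelli's theorem, the length of the original time interval is

$$\int\tau(r(s))\,ds\le600n^3(16n+1)J_n\le10^4n^4J_n.$$

No solution can avoid the origin for longer than this. ∎

**Corollary 1.** *System (3) is fixed-time stabilizable by an admissible feedback if and only if $J_n<\infty$. In that case, for any $T_c>0$, the controller (10) built from the gain $(10^4n^4J_n/T_c)^n\,w$ has predefined time $T_c$.*

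*Proof.* Combine Remark 1 with Theorems 1 and 2. Multiplying $w$ by $\lambda^n$ divides $J_n$ by $\lambda$. ∎

**Example 1.** For $w=(\alpha r^p+\beta r^q)^k$ with positive parameters and $p<q$, the criterion is $kp<1<kq$ in every order, and (4) gives the tuning. For other gains the order can matter. The gain $w(r)=1+r\log^a(e+r)$, with $a>0$, stabilizes $n$ integrators in fixed time exactly when $a>n$.

### 4.2. The optimal second-order controller

Let $n=2$, and let $W(x)=\int_0^xw(|\xi|)\,d\xi$, an odd increasing function. Conservation of energy for $\phi_\varepsilon$ and monotone convergence give $B_2=\int_0^\infty dx/\sqrt{2W(x)}$. Define

$$\Sigma(x)=\tfrac12x_2|x_2|+W(x_1).$$

Its zero set is the maximal braking curve, familiar from time-optimal motion along a path [14]. For $X\ge0$ and $E=W(X)$, put

$$F_-(X)=\int_{-\infty}^X\frac{dx}{\sqrt{2(E-W(x))}},\qquad F_+(X)=\int_0^X\frac{dx}{\sqrt{2\min\{W(x),\,E-W(x)\}}},$$

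$$T^*=\sup_{X\ge0}\,\big[F_-(X)+F_+(X)\big].$$

**Theorem 3.** *Let $n=2$ and $J_2<\infty$.*

*(i) $B_2<T^*\le2\sqrt2\,B_2$, and $2\sqrt2$ is the best constant valid for all $w$.*

*(ii) For every continuous function $g\ge0$ of the state, the controller*

$$u=-\big[w(|x_1|)+\delta+g(x)\big]\operatorname{sign}\Sigma(x) \tag{15}$$

*makes the origin of (3) fixed-time stable, with settling time at most $T^*$.*

*(iii) Every admissible feedback has $T(U)\ge T^*$.*

*Thus $T_{\rm fb}=T^*$, and (15) with $g=0$ has strong predefined time $T^*$.*

*Proof.* (i) The function $h=1/(w\circ W^{-1})$ is nonincreasing on $(0,\infty)$. Changing variables gives

$$B_2=\int_0^\infty\frac{h(\xi)}{\sqrt{2\xi}}\,d\xi,\qquad F_-=\int_0^\infty\frac{h(|E-\xi|)}{\sqrt{2\xi}}\,d\xi,\qquad F_+=\int_0^{E/2}\frac{h(\xi)+h(E-\xi)}{\sqrt{2\xi}}\,d\xi. \tag{16}$$

Since $h(|E-\xi|)\ge h(\xi)$ for $\xi\ge E/2$, we have $F_-+F_+>B_2$ for $X>0$. At $X=0$ the sum equals $B_2$.

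The integrals (16) are linear in $h$, and $h$ is a superposition of indicators of bounded intervals $(0,a)$. By scaling, it suffices to prove the upper bound for $h=1_{(0,1)}$. In that case $B_2=\sqrt2$ and
$$F_-=\sqrt{2(E+1)}-\sqrt{2\max(E-1,0)}\le2.$$
On the ranges $E\le1$, $1\le E\le2$ and $E\ge2$, the value of $F_+$ is respectively $2\sqrt E$, $2\sqrt E-\sqrt{2(E-1)}$ and $\sqrt2$. So $F_+\le2$, and the bound follows.

For $w=1+r^q$ with $q\to\infty$, we have $B_2\to\sqrt2$ and $h\to1$ on $(0,1)$. Fatou's lemma at $E=1$ gives $\liminf T^*\ge4$.

(ii) Where $\Sigma\ne0$, we have $\dot x_2\operatorname{sign}\Sigma\le-w(|x_1|)$. Since $\dot\Sigma=|x_2|\dot x_2+w(|x_1|)x_2$, the quantity $|\Sigma|$ never increases. By symmetry, assume $\Sigma\ge0$.

Suppose first that $x_2(0)>0$. While $x_2>0$, the energy $\Sigma=\frac12x_2^2+W(x_1)$ is nonincreasing. Write its limit at the end of this phase as $E=W(X)\ge0$. During the phase, $x_1<X$ and $\dot x_1\ge\sqrt{2(E-W(x_1))}$. The phase therefore lasts at most $F_-(X)$, and it ends at $(X,0)$.

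Now start from a state with $x_2\le0$ and $\Sigma\ge0$, and write its energy $\frac12x_2^2+W(x_1)$ as $E=W(X)$. While $\Sigma>0$, we have $x_1>0$, the velocity strictly decreases, and the energy does not decrease. Once $\Sigma=0$, we have $\dot x_1=-\sqrt{2|W(x_1)|}\operatorname{sign}x_1$. Thus $x_1$ strictly decreases until it vanishes, with

$$-\dot x_1\ge\sqrt{2\min\{W(x_1),\,E-W(x_1)\}}.$$

The state reaches the origin within $F_+(X)$ and stays there. In both phases, $\frac12x_2^2$ and $|W(x_1)|$ are bounded by the initial value of their sum. This gives global existence and Lyapunov stability.

(iii) Let $T(U)<\infty$, and consider the solutions of $\dot x_2\in\tilde U(x)$ from Remark 1.

For $X>0$ we have $0\notin\tilde U(X,0)$, since otherwise there would be a nonzero constant solution. By upper semicontinuity and connectedness, $\tilde U$ has a single sign near the half-axis $\{x_1>0,\ x_2=0\}$. If that sign were positive, a solution from $(1,1)$ could never reach $x_2=0$. So it is negative. Consequently, every critical point of $x_1(t)$ with $x_1>0$ is a strict local maximum.

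Fix $X>0$ and $E=W(X)$. Take a solution through $(X,0)$ at $t=0$, with maximal domain $(-t_-,\infty)$ and settling time $t_+$. Any of its points can serve as an initial state, so

$$t_-+t_+\le T(U).$$

In particular $t_-<\infty$, so $x_1$ is unbounded in backward time. Since $x_1$ has no positive local minimum, it moves monotonically from $X$ to $0$ in each time direction.

In each direction, use the variable $\xi=\big|\int_0^tw(|x_1|)|x_2|\,dt\big|$. The variations of $W(x_1)$ and of $\frac12x_2^2$ over any interval are at most that of $\xi$. Moreover,

$$|\dot\xi|=|x_2|/h(|W(x_1)|), \tag{17}$$

where $1/h(0)=w(0)$.

Backward in time, $\xi$ runs from $0$ to $\infty$, and $x_1$ first vanishes at $\xi=E$. Hence $x_2^2\le2\xi$ and $|W(x_1)|\le|E-\xi|$. By (16), (17) and monotonicity of $h$, we get $t_-\ge F_-(X)$.

Forward in time, $\xi$ runs from $0$ to some $L\ge E$. For $\xi\le E/2$, we have $W(x_1)=E-\xi$ and $x_2^2\le2\xi$. For $\xi\ge L-E/2$, we have $|W(x_1)|\le L-\xi$ and $x_2^2\le2(L-\xi)$. These ranges do not overlap, and by (17) their durations add up to at least $F_+(X)$.

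Thus $T(U)\ge F_-(X)+F_+(X)$ for every $X>0$. ∎

By scaling, the gain $(T^*/T_c)^2w$ yields any strong predefined time $T_c$. With a smaller multiple of $w$, no admissible feedback meets that deadline.

### 4.3. Comparison of settling-time bounds

**Example 2.** The position term in the second-order controller of [1] is

$$w_0(r)=\frac{\gamma_1^2}{2T_{c_1}^2}(\alpha_1+3\beta_1r^2),\qquad\gamma_1=\int_0^\infty\frac{dr}{\sqrt{\alpha_1r+\beta_1r^3}}.$$

For this gain $B_2=T_{c_1}$, and $\Sigma=0$ is the sliding motion used in the proof in [1]. The bound given there is $T_{c_1}+T_{c_2}$, where $T_{c_2}$ tunes the reaching term.

With this switching curve, the controller has the form (15). The least upper bound of its settling time therefore lies in $[T_{c_1},\,2\sqrt2\,T_{c_1}]$ for every $T_{c_2}$. The lower end comes from initial states on the curve. So the additive estimate becomes arbitrarily conservative as $T_{c_2}$ grows. If the reaching term is deleted and the constant term is $\delta$, the least upper bound is exactly $T^*$.

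The sliding variable as printed in the arXiv version of [1] has the sign of $\Sigma$ for $w_0/2$ rather than for $w_0$. For that variable, the sliding time has supremum $\sqrt2\,T_{c_1}$, and the interval above becomes $[\sqrt2\,T_{c_1},\,4T_{c_1}]$.

**Remark 3.** For $n=2$ and the gain (1) with $kq\le1+\varepsilon_2$, Theorems 1 and 3 give $T_{\rm ol}=B_2<T_{\rm fb}$. Thus admissible static feedback cannot approach the open-loop optimum, even when $\delta=0$. In order one, both optimal times equal $\gamma$.

## 5. Conclusion

A nondecreasing gain that depends only on the position stabilizes a perturbed chain of $n$ integrators in fixed time exactly when $J_n<\infty$. The same integral, which extends the Gamma-function constant of [1], gives the optimal open-loop time up to factors independent of the order. In order two, a relay without a reaching term is the best admissible static feedback, and its worst-case settling time is $T^*$.

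For $n\ge3$ we have not determined $T_{\rm fb}$ exactly. The constant $10^4n^4$ is not optimized, and we do not know whether it can be replaced by one independent of $n$.

## Appendix. Auxiliary results

**Lemma A.1.** *For $n\ge2$ there are $c\in(0,1]$ and $M\ge1$ with the following property. Any two points on the boundary of $[-1,1]^n$ are the values of $(f,\dots,f^{(n-1)})$ at $0$ and $1$ for a smooth $f$ on $[0,1]$ such that $|f^{(n)}|\le M$, and $f^{(n)}=0$ wherever $|f|<c$.*

*Proof.* Let $P_0$ and $P_1$ be the polynomials of degree less than $n$ with the prescribed data at $0$ and at $1$, respectively. They range over compact sets that exclude the zero polynomial. Hence, for some $c=c(n)$, there are intervals $I_0\subset[0,\frac13]$ and $I_1\subset[\frac23,1]$ of length $c$ with $|P_i|\ge c$ on $I_i$.

One of the functions $\pm1$, $\pm(6t-3)$ has the sign of $P_i$ on $I_i$ for both $i$. Call it $P$, and note that $|P|\ge1$ on both intervals. Let $f$ equal $P_0$ before $I_0$, $P$ between the intervals, and $P_1$ after $I_1$. On each $I_i$, pass between the adjacent polynomials by a convex combination with a fixed smooth cutoff.

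On the intervals, $|f|\ge c$ and $f^{(n)}$ is bounded in terms of $n$. Elsewhere $f^{(n)}=0$. ∎

The second lemma is a classical sublevel estimate; see [17].

**Lemma A.2.** *Let $j\ge1$, and let $f\in C^j$ satisfy $|f^{(j)}|\ge m>0$ on a compact interval. Then the set $\{|f|\le a\}$ has measure at most $2j(a/m)^{1/j}$.*

*Proof.* If the set has measure $L>0$, it contains points $t_0,\dots,t_j$ with $|t_i-t_l|\ge|i-l|L/j$. The mean value theorem for divided differences gives

$$m\le j!\sum_i\frac{a}{\prod_{l\ne i}|t_i-t_l|}\le a\Big(\frac jL\Big)^j\sum_i\binom ji=a\Big(\frac{2j}L\Big)^j.\qquad∎$$

## References

[1] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, M. Defoort, Enhancing the settling time estimation of a class of fixed-time stable systems, *Int. J. Robust Nonlinear Control* 29 (2019) 4135–4148; arXiv:1809.07012.

[2] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, *IEEE Trans. Automat. Control* 57 (2012) 2106–2110.

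[3] V. T. Haimo, Finite time controllers, *SIAM J. Control Optim.* 24 (1986) 760–770.

[4] V. Andrieu, L. Praly, A. Astolfi, Homogeneous approximation, recursive observer design, and output feedback, *SIAM J. Control Optim.* 47 (2008) 1814–1850.

[5] A. Polyakov, D. Efimov, W. Perruquetti, Finite-time and fixed-time stabilization: implicit Lyapunov function approach, *Automatica* 51 (2015) 332–340.

[6] Y. Chitour, R. Ushirobira, Stabilization for a perturbed chain of integrators in prescribed time, arXiv:1908.06782.

[7] Y. Ding, B. Zhou, Exact prescribed-time control based on simple harmonic motion: stability analysis and nonsingular sliding mode stabilization, arXiv:2608.01952.

[8] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484.

[9] I. T. Kiguradze, G. G. Kvinikadze, On strongly increasing solutions of nonlinear ordinary differential equations, *Ann. Mat. Pura Appl.* 130 (1982) 67–87.

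[10] A. A. Kon'kov, On the exactness of the Kiguradze–Kvinikadze blow-up condition for nonlinear ordinary differential equations, arXiv:2410.01693.

[11] A. A. Kon'kov, On the behavior of Kneser solutions of nonlinear ordinary differential equations, arXiv:1409.4934.

[12] V. I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, *Math. USSR-Sb.* 37 (1980) 535–557.

[13] B. Zhou, G. Duan, Z. Lin, A parametric Lyapunov equation approach to the design of low gain feedback, *IEEE Trans. Automat. Control* 53 (2008) 1548–1554.

[14] J. E. Bobrow, S. Dubowsky, J. S. Gibson, Time-optimal control of robotic manipulators along specified paths, *Int. J. Robotics Res.* 4(3) (1985) 3–17.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[16] W. Walter, *Differential and Integral Inequalities*, Springer, 1970.

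[17] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.* 12 (1999) 981–1015.
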